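# Does Graph Prompt Need Full Rank? Error-Free Prompting and Its Token Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph prompting adapts a frozen graph neural network to a new task by attaching learnable tokens to the input graph. For non-linear graph convolutional networks (GCNs), Wang, Sun and Cheng showed that a prompt can produce the desired embedding exactly if every weight matrix has full rank. For other weights they gave an error bound. This paper removes the rank assumption and determines what its removal costs. **First**, for arbitrary weights, a prompt subgraph can reach every embedding that the model can produce. For width $d$ and fixed depth $L\ge3$, the worst-case number of tokens needed for interior targets is $(1+o(1))d^L$. Losing one unit of rank in one layer can already force $(1-o(1))d^{L-1}$ tokens. **Second**, under a sign condition weaker than full rank, $(L+1)(3r+1)$ tokens reach every vector, where $r$ is the total rank loss. The condition is necessary at the last layer. **Third**, random weights have a sharp threshold at half rank. Above it, a number of tokens independent of the width reaches every vector. Below it, no number of tokens does.

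## 1 Introduction

Pre-trained graph neural networks are often reused without changing their parameters. A graph prompt makes this possible by editing the input. GPF (Fang et al., 2023) adds one vector to all node features, and All-in-One (Sun et al., 2023) inserts a small graph of tokens. The basic theoretical question is whether such an edit can make the frozen model output the embedding that a downstream task requires.

Fang et al. (2023) answered this question for linear models. Wang et al. (2025) extended the answer to Leaky-ReLU GCNs. Their Theorems 3 and 4 give zero error when all weight matrices have full rank. When some matrix loses rank, their Theorem 5 bounds the error by a model-dependent multiple of the target's norm. It remained open whether a larger prompt can remove this error, and how large that prompt must be.

We answer both questions. **First**, we prove that All-in-One achieves zero error without any condition on the weights, provided some graph has the required embedding. We bound the number of tokens independently of the input graph and prove a lower bound that matches it, including the leading constant. **Second**, we identify a sign condition under which rank loss is cheap, and we extend the guarantee to batches of graphs. **Third**, we show that random weights can lose almost half of their rank before any target becomes unreachable. The results are theoretical, and all proofs are in the appendix.

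## 2 Background

**Graph Model.** Vectors are rows, and $\|\cdot\|$ is the Euclidean norm. A graph $G=(A,X)$ has a symmetric non-negative adjacency matrix $A$ with zero diagonal, and features $X\in\mathbb R^{N\times d}$. Fix a self-loop weight $\tau>0$ and one of the two diffusion rules

$$S=A+\tau I\quad\text{(plain)},\qquad S=D^{-1/2}(A+\tau I)D^{-1/2}\quad\text{(normalized)},$$

where $D$ is the diagonal matrix of row sums of $A+\tau I$. A GCN (Kipf & Welling, 2017) computes

$$H^0=X,\qquad H^l=\sigma(SH^{l-1}W_l),\quad l=1,\dots,L,$$

where $W_l\in\mathbb R^{d\times d}$ and $\sigma(z)=\max(z,\alpha z)$ with $0<\alpha<1$. Its output $F_\theta(G)$ is the sum or the mean of the rows of $H^L$. We write $R(W)$ for the row space of $W$ and $r_l=d-\operatorname{rank}W_l$ for the rank loss of layer $l$.

**Graph Prompt.** An All-in-One prompt $\omega$ with $k$ tokens consists of token features $\Omega\in\mathbb R^{k\times d}$, a token adjacency matrix $A_{in}$, and an inserting pattern $A_{cro}$ that joins tokens to nodes. As in the proofs of Wang et al. (2025), edge weights are non-negative reals, and the readout covers all nodes of the prompted graph $P_\omega(G)$.

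The downstream task assigns a target $C(G)\in\mathbb R^d$. The *bridge set* of Wang et al. (2025) is $B_G=\{G':F_\theta(G')=C(G)\}$. The *error* of a prompt is $\|F_\theta(P_\omega(G))-C(G)\|$, and the prompt is *error-free* if $P_\omega(G)\in B_G$.

**Motivations.** Later universality results concern edge prompts (Fu et al., 2025) and node-wise prompts (Xu et al., 2026). Surjectivity has also been studied for networks with a fixed input shape, both topologically (Jiang & Haghtalab, 2025) and computationally (Myrisiotis, 2026). In GNN verification, Benedikt et al. (2024) obtain exponential-size tree witnesses for certain classifiers on colored graphs. To our knowledge, none of these works gives error-free prompts for rank-deficient non-linear GCNs or determines their token cost.

Several of our tools have precedents. We use Brouwer's theorem to obtain surjectivity, as Jiang & Haghtalab (2025) do. Penalties that force discrete values are standard in network verification (Sälzer & Lange, 2021). Ball (1990) paired a Carathéodory upper bound with a lower bound from tight triangle inequalities for $\ell_1$ embeddings. Making a map invertible with auxiliary zero inputs is a device from reversible computing.

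## 3 Which Targets Can Be Reached? A Convex Cone Perspective

### 3.1 Perspective from the Model

A prompted graph is itself a graph, so zero error requires $B_G\neq\emptyset$. Wang et al. (2025) ensure this by assuming that $F_\theta$ is surjective. We instead describe the range of $F_\theta$ from its weights. Here $\operatorname{cone}$ denotes the set of finite non-negative combinations.

**Definition 1 (Output Cone).** Let $K_0=\mathbb R^d$ and $K_l=\operatorname{cone}\sigma(K_{l-1}W_l)$. The *output cone* is $K=K_L$. A target is *interior* if it lies in the relative interior of $K$.

**Proposition 1.** *Every value of $F_\theta$ lies in $K$, and every interior target is a value of $F_\theta$.*

Interior targets are therefore dense among the attainable ones. The model is surjective exactly when $K=\mathbb R^d$, and then every target is interior.

### 3.2 Perspective from a Single Prompt Vector

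The full-rank assumption cannot be weakened if only one vector is tuned.

**Proposition 2.** *Suppose some $W_l$ is singular, and fix $G$. For GPF, or for one token with a fixed inserting pattern, the infimum of the error over prompts is unbounded as the target ranges over $\mathbb R^d$.*

Both propositions are proved in Appendix A.3.1. Theorem 3 will show that Proposition 2 applies even to some surjective models. This leads to our main question: *how many tokens make up for the missing rank?*

## 4 The Token Cost of Error-Free Graph Prompts

### 4.1 Zero Error on a Single Graph

**Theorem 1.** *Let the weights $W_1,\dots,W_L$ and the graph $G$ be arbitrary.*

*(a) An error-free All-in-One prompt exists if and only if $B_G\ne\emptyset$. If $B_G$ contains a graph with $n$ nodes, then $n+d+1$ tokens suffice.*

*(b) If $C(G)$ is interior, there is an error-free prompt with at most*

$$d^L+d^{L-1}+\dots+d+(d+1)^2$$

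*tokens. For every $C(G)\in K$, the infimum of the error over prompts of at most this size is zero.*

The proof is in Appendix A.3.1. One group of $d+1$ tokens cancels the messages of the input graph, and the remaining tokens produce the target. Theorem 1 removes the rank hypothesis from Theorem 4 of Wang et al. (2025). It also replaces the bound in their Theorem 5 by zero, at the price of more tokens. The next theorem shows that this price is unavoidable.

**Theorem 2.** *Let $L\ge2$ and put*

$$g=4(L+1)\lceil\log_2d\rceil+4,\qquad m=d-g,\qquad m'=d-Lg-1.$$

*Assume $m\ge2$ in (a) and (b), and $m'\ge2$ in (c). For each item there are weights and an interior target $y$ such that the bound holds for all $N$-node input graphs and all $k$-token prompts.*

*(a) Every layer has rank loss at most $g$, and the error is at least a fixed $\delta>0$ whenever $N+k<m^L$.*

*(b) For a prescribed $\kappa\in(0,1)$, the error is at least $(1-\kappa)\|y\|$ whenever $N+k<m^{L-1}$.*

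*(c) $W_1$ has rank $d-1$, all other matrices are invertible, and the error is at least a fixed $\delta>0$ whenever $N+k<(m')^{L-1}$.*

Theorem 2 is proved in Appendix A.3.2. Part (b) says that small prompts may do hardly better than outputting zero. Part (c) says that the smallest possible failure of full rank can already be expensive. Taking $N=1$ in part (a) gives the following.

**Corollary 1.** *Let $k^*(d,L)$ be the least number such that every model of width $d$ and depth $L$, every graph and every interior target admit an error-free prompt with at most $k^*(d,L)$ tokens. For fixed $L\ge3$ and $d\to\infty$,*

$$k^*(d,L)=\left(1+O\!\left(\frac{\log d}{d}\right)\right)d^L.$$

### 4.2 From Full Rank to a Sign Condition

We next ask *when is rank loss cheap?* The answer involves the signs in the linear dependencies among neurons.

**Definition 2 (Balanced Matrix).** A matrix with columns $w_1,\dots,w_d$ is *balanced* if every non-trivial relation $\sum_j\eta_jw_j=0$ has at least two positive and at least two negative coefficients.

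Full-rank matrices are balanced. So is a matrix whose only relation, up to scaling, is $w_1+w_2=w_3+w_4$. A matrix with $w_1=w_2+w_3$ is not.

**Theorem 3.** *Let $r=r_1+\dots+r_L$.*

*(a) If every $W_l$ is balanced, there is $k\le(L+1)(3r+1)$ with the following property. For every graph, every prescribed inserting pattern for $k$ tokens, and every target in $\mathbb R^d$, some $A_{in}$ and $\Omega$ make the prompt error-free.*

*(b) If $W_L$ is not balanced, there is a target $y\neq0$ for which every prompt, of any size, has error at least $\|y\|$.*

The proof is in Appendix A.3.3. When the earlier layers are balanced, and in particular when they have full rank, Theorem 3 gives a necessary and sufficient condition for reaching all targets. With total rank loss one, a balanced model needs at most $4(L+1)$ tokens, while the model of Theorem 2(c) needs about $d^{L-1}$.

### 4.3 Extend the Guarantee to a Batch of Graphs

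In the batch analysis of Wang et al. (2025, Theorem 7), tokens are shared and their coefficients depend on the graph. That proof assumes full rank. With graph-dependent inserting patterns, balanced weights suffice for zero error.

**Theorem 4.** *Use the plain rule and let every $W_l$ be balanced. Let $G_1,\dots,G_M$ have at least $2r_L+2$ nodes each, and arbitrary targets. There are a single token graph $(A_{in},\Omega)$ with at most $2dL$ tokens and one inserting pattern per graph such that all $M$ errors are zero.*

The number of tokens does not depend on $M$. We give the proof in Appendix A.3.4.

### 4.4 A Threshold for Random Weights

**Theorem 5.** *Let $d\ge2$, $0<\gamma<1/2$ and $p=\lceil1/\gamma\rceil$. Let $W_1,\dots,W_L$ be independent matrices of rank $\rho$ with uniformly distributed row spaces.*

*(a) If $\rho\ge(\frac12+\gamma)d$, then with probability at least $1-(L+p)e^{-\gamma^2d/2}$ the conclusion of Theorem 3(a) holds with $k\le(L+1)(L+p+1)$. Moreover, $A_{in}$ can be chosen independently of the target.*

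*(b) If $\rho\le(\frac12-\gamma)d$, then with probability at least $1-e^{-\gamma^2d/2}$ the conclusion of Theorem 3(b) holds.*

Theorem 5 is proved in Appendix A.3.5. It covers, for example, products of independent standard Gaussian $d\times\rho$ and $\rho\times d$ matrices. For fixed $\gamma$, tuning only the features of $O(L^2)$ tokens then reaches every target.

### 4.5 Extend the Lower Bounds to Attention

The proofs of Theorems 2, 3(b) and 5(b) allow an arbitrary non-negative aggregation matrix in each layer and arbitrary non-negative readout weights. Their error bounds therefore also hold for directed prompts and for single-head graph attention with the same matrices $W_l$.

## 5 Conclusion

Full rank is needed for a single prompt vector to reach every target, but it is not needed for prompt subgraphs. They reach every non-empty bridge set, and for fixed $L\ge3$ their worst-case cost on interior targets is asymptotically $d^L$. Balanced weights and random weights above half rank need far fewer tokens. Our upper bounds are existence results for bias-free GCNs with real edge weights. They do not control the magnitude of the prompt or the behavior of gradient descent.

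# Appendix

## A Theoretical Analysis and Proofs

**Reading Guideline.** Appendix A.1 lists the classical results and notation we use. Appendix A.2 contains the constructions: Lemmas 1–5 serve the upper bounds and Lemma 6 serves the lower bounds. Appendix A.3 derives the theorems.

### A.1 Preliminaries and Definitions

**Preliminary 1 (Convexity; Rockafellar, 1970; Davis, 1954).**

- (Carathéodory) Every point of $\operatorname{cone}Q\subseteq\mathbb R^d$ is a non-negative combination of at most $d$ points of $Q$.
- A convex set and its closure have the same relative interior, which is dense in the set.
- (Gordan) A subspace $R$ contains a vector with strict signs $s\in\{\pm1\}^d$ if and only if no non-zero $\eta\in R^\perp$ has $s_j\eta_j\ge0$ for all $j$.
- (Steinitz) A set that positively spans an $n$-dimensional space has a subset of at most $2n$ vectors that does so.

The non-negative coefficients of a point in a finite positively spanning set can be chosen continuously. To see this, represent each basis vector and its negative once, and split the coordinates of the point into positive and negative parts.

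**Preliminary 2 (Brouwer).** A continuous self-map of a non-empty compact convex subset of Euclidean space has a fixed point. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. If $f:\mathbb B\to\mathbb R^d$ is continuous and $\|f(y)-y\|\le\frac12$, then $f$ attains every $z$ with $\|z\|\le\frac12$. Indeed, $y\mapsto y-f(y)+z$ has a fixed point.

**Preliminary 3 (Wendel, 1962).** A uniformly random $j$-dimensional subspace of $\mathbb R^n$ misses a given open orthant with probability $\Pr[\operatorname{Bin}(n-1,\frac12)\ge j]$. By Hoeffding's inequality this is at most $e^{-2s^2/n}$ when $s=j-(n-1)/2\ge0$.

**Notations.** For any non-negative square matrix $S$, let $\Phi(S,X)$ be the sum of the rows of $H^L$. We write $\Phi(G)$ when $S$ and $X$ come from $G$. The map $\Phi$ is continuous and additive over diagonal blocks, and

$$\Phi(aS,bX)=a^Lb\,\Phi(S,X)\qquad(a,b\ge0).\tag{1}$$

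In particular, sum and mean pooling attain the same values on $n$-node graphs.

A *circuit* has nodes arranged in levels $0,\dots,L$, features $Z$ on level $0$, and non-negative matrices $C_1,\dots,C_L$ joining consecutive levels. It computes $h^0=Z$ and $h^l=\sigma(C_lh^{l-1}W_l)$. The rows of $C_lh^{l-1}W_l$ are the *pre-activations* of level $l$. The output is the sum of the rows of $h^L$. A *family* of circuits has fixed level sizes and parameters that depend continuously on a point $y$ of a compact set. Its output is written $\operatorname{out}(y)$.

An *$n$-node computation* has $H^0\in\mathbb R^{n\times d}$, $H^l=\sigma(S_lH^{l-1}W_l)$ and output $wH^L$, with arbitrary non-negative $S_l\in\mathbb R^{n\times n}$ and $w\in\mathbb R^n$. Every $n$-node graph gives such a computation. By induction the rows of $H^l$ lie in $K_l$.

We can always put a computation in *standard form*, where $w=\mathbf 1$ and every column of every $S_l$ sums to one. Set $w^L=w$ and $w^{l-1}=w^lS_l$. Multiply row $i$ of $H^l$ by $w^l_i$, and replace $(S_l)_{ij}$ by $w^l_i(S_l)_{ij}/w^{l-1}_j$. If $w_j^{l-1}=0$, all these numerators vanish and so does the new row $j$ of $H^{l-1}$, so any stochastic column will do. Homogeneity of $\sigma$ shows that the recursion and the output are preserved.

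### A.2 Fundamental Lemmas

#### A.2.1 On Cancelling the Input Graph

**Lemma 1.** *Every graph has a prompt with $d+1$ tokens whose prompted diffusion and feature matrices satisfy $S_\omega X_\omega=0$. Hence $\Phi(P_\omega(G))=0$.*

*Proof.* For $Y\in\mathbb R^{N\times d}$ define

$$U=\begin{pmatrix}Y\\ I_d\\-\mathbf 1_d\end{pmatrix},\qquad E=\begin{pmatrix}I_N&-Y&0\end{pmatrix},\qquad \varphi=(0_N,\mathbf 1_{d+1}),\qquad\psi=\mathbf 1_NE.$$

Then $EU=0$ and $\varphi U=\psi U=0$. So the symmetric matrix

$$J=E^\top(A+\tau I)E+\beta_1(\varphi^\top\psi+\psi^\top\varphi)+\beta_2\varphi^\top\varphi$$

satisfies $JU=0$. Its upper left $N\times N$ block is $A+\tau I$. Its off-diagonal blocks do not depend on $\beta_2$ and are entrywise positive for large $\beta_1$. Its lower right block is then entrywise positive for large $\beta_2$.

Let $\Gamma$ be diagonal with $\Gamma_{ii}=\sqrt{J_{ii}/\tau}$, so that $\Gamma_{ii}=1$ for $i\le N$. Then $\Gamma^{-1}J\Gamma^{-1}=A_\omega+\tau I$ for a valid prompted adjacency matrix $A_\omega$, and

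$$(A_\omega+\tau I)\Gamma U=0.$$

For the plain rule, take $Y=X$ and $X_\omega=\Gamma U$.

For the normalized rule, take $Y=(D+\operatorname{diag}x)^{-1/2}X$ with $x\in[0,1]^N$. By compactness, one choice of $\beta_1,\beta_2$ works for all $x$. The cross weights tend to zero uniformly as $\beta_2\to\infty$, so we may assume that they total at most one at each node of $G$. The map from $x$ to these totals is a continuous self-map of the cube and has a fixed point. At that point, the prompted degree matrix $D_\omega$ agrees with $D+\operatorname{diag}x$ on $G$. Thus $X_\omega=D_\omega^{1/2}\Gamma U$ extends $X$ and satisfies $S_\omega X_\omega=0$. ∎

#### A.2.2 On Simulating Circuits by Undirected Prompts

Messages in a circuit flow in one direction. In an undirected graph they also flow backwards. We suppress the backward messages by giving the levels different scales.

**Lemma 2.** *For a family of circuits, let $T_\varepsilon$ be the symmetric matrix with block $\varepsilon^{-l}C_l$ between levels $l$ and $l-1$, and zeros elsewhere. Let $Z_\varepsilon$ equal $\varepsilon^{1+\dots+L}Z$ on level $0$ and zero elsewhere. Then $\Phi(T_\varepsilon,Z_\varepsilon)\to\operatorname{out}(y)$ uniformly as $\varepsilon\downarrow0$.*

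*Proof.* Put $a_l=\varepsilon^{(l+1)+\dots+L}$, so that $a_l=\varepsilon^{-l}a_{l-1}$ and $a_L=1$. We claim that after $l$ layers the rows above level $l$ vanish, the rows on level $l$ equal $a_lh^l$, and the rows below it are $O(\varepsilon a_l)$.

This holds for $l=0$. Assume it for $l-1$. Levels above $l$ receive nothing. Level $l$ receives non-zero messages only from level $l-1$, and obtains $\varepsilon^{-l}a_{l-1}h^l=a_lh^l$. A lower level receives non-zero messages only along edges of weight $O(\varepsilon^{-(l-1)})$, from rows of size $O(a_{l-1})$. Its rows are therefore $O(\varepsilon a_l)$. All constants are uniform by compactness. Taking $l=L$ proves the lemma. ∎

**Lemma 3.** *Fix a family of $k$-node circuits, a graph $G$ (possibly empty), an inserting pattern and $\delta>0$. There are continuous $A_{in}(y)$ and $\Omega(y)$ such that the prompted diffusion matrix $S(y)$ satisfies*

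$$\left\|\Phi\!\left(S(y),\begin{pmatrix}0\\\Omega(y)\end{pmatrix}\right)-\operatorname{out}(y)\right\|\le\delta .$$

*If the matrices $C_l$ do not depend on $y$, neither does $A_{in}$.*

*Proof.* Choose $\varepsilon$ in Lemma 2 with error at most $\delta/3$. Add a small positive constant to all off-diagonal entries of $T_\varepsilon$. This gives an irreducible matrix $T$ with $\|\Phi(T,Z_\varepsilon)-\operatorname{out}(y)\|\le2\delta/3$.

For the plain rule, set $A_{in}=tT$ and $c=1/t$. Then $cS(y)\to\operatorname{diag}(0,T)$ as $t\to\infty$.

For the normalized rule, let $c>0$ be the largest eigenvalue of $T$. By the Perron–Frobenius theorem it is simple and has a positive unit eigenvector $u$, so both depend continuously on $y$. Set $A_{in}=t\operatorname{diag}(u)T\operatorname{diag}(u)$. Token $i$ has degree $tcu_i^2+O(1)$, while the degrees in $G$ do not depend on $t$. Hence $cS(y)\to\operatorname{diag}(S',T)$ for some bounded block $S'$.

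Both limits are uniform in $y$. Set $\Omega=c^LZ_\varepsilon$. By (1),

$$\Phi\!\left(S(y),\begin{pmatrix}0\\\Omega\end{pmatrix}\right)=\Phi\!\left(cS(y),\begin{pmatrix}0\\Z_\varepsilon\end{pmatrix}\right)\longrightarrow\Phi(T,Z_\varepsilon)$$

uniformly, and a large $t$ proves the lemma. ∎

**Lemma 4.** *Suppose a family of $k$-node circuits has $\operatorname{out}(y)=y$ on $\mathbb B$. Then every graph, inserting pattern and target admit an error-free prompt with $k$ tokens. If the $C_l$ do not depend on $y$, then $A_{in}$ can be chosen independently of the target.*

*Proof.* Apply Lemma 3 with $\delta=1/4$, and give the tokens features $s\Omega(y)$. By (1), the prompted graph has $\Phi=sf_s(y)$, where

$$f_s(y)=\Phi\!\left(S(y),\begin{pmatrix}X/s\\\Omega(y)\end{pmatrix}\right).$$

For all large $s$, we have $\|f_s(y)-y\|\le1/2$ on $\mathbb B$. By Preliminary 2, $\Phi$ attains every vector of norm at most $s/2$. For large $s$ this includes both $C(G)$ and $(N+k)C(G)$, which covers both readouts. ∎

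#### A.2.3 On Balanced Layers

**Lemma 5.** *Let $W$ be balanced with rank loss $r$. There are fixed vectors $f_1,\dots,f_s\in R(W)$, with $s\le\min(2r+1,3r)$, and continuous maps $z:\mathbb R^d\to R(W)$ and $\lambda_j:\mathbb R^d\to[0,\infty)$ such that*

$$y=\sigma(z(y))+\sum_{j=1}^s\lambda_j(y)\sigma(f_j).\tag{2}$$

*Proof.* If $r=0$, take $z=\sigma^{-1}$. Let $r\ge1$. Every non-zero vector of $R(W)^\perp$ has at least two negative entries. By Gordan's theorem, $R(W)$ contains a strictly positive vector $u$. For each $j$ it also contains a vector $v^j$ that is negative in coordinate $j$ and positive elsewhere. Thus $\sigma(v^j)=v^j+c_je_j$ with $c_j>0$.

The classes of the $e_j$ span $\mathbb R^d/R(W)$, and they satisfy the strictly positive relation given by $u$. They therefore positively span this quotient, as do the classes of the $\sigma(v^j)$. By Preliminary 1, there are a set $I$ of at most $2r$ indices and continuous $\lambda_j\ge0$ with

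$$x(y):=y-\sum_{j\in I}\lambda_j(y)\sigma(v^j)\in R(W).$$

For $x\in R(W)$ and $t\ge\|x\|_\infty/\min_ju_j$, we have

$$x=\sigma(x+tu)+(t/\alpha)\,\sigma(-u).\tag{3}$$

Apply (3) to $x(y)$ with the smallest such $t$. The fixed vectors are $-u$ and the $v^j$ with $j\in I$. ∎

#### A.2.4 On Targets That Force Many Nodes

For $v\in\mathbb R^m$, write $\mu(v)=\sum_av_a$.

**Lemma 6.** *Let $2\le m\le2^q$, $g=4(L+1)q+4$ and $1\le\ell\le L$. There is a depth-$\ell$ model of width $m+g$, with all ranks at least $m$, and a linear functional $\Xi$ with the following properties. Here $V(h)$ denotes the first $m$ coordinates of $h$.*

*(i) On $K_\ell$, we have $\Xi\ge0$ and $\mu(V)\ge-\Xi$.*

*(ii) Some $y^*\in K_\ell$ has $V(y^*)=\mathbf 1$ and $\Xi(y^*)=0$.*

*(iii) Let $\mathcal O$ be the set of outputs of computations with fewer than $m^\ell$ nodes. There is $\delta_0>0$ such that $\|V(o)-\mathbf 1\|_1+\Xi(o)\ge\delta_0$ for all $o\in\mathcal O$.*

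*Proof.* The model forces every relevant node to have $m$ different children, and forces each child to carry the labels of its ancestors.

**Construction.** Choose distinct codewords $s_1,\dots,s_m\in\{\pm1\}^q$ and let $s(v)=\sum_av_as_a$. At each node, layer $l$ reads three quantities as linear functions of its aggregated input: a vector $v\in\mathbb R^m$, labels $b=(b^1,\dots,b^L)\in(\mathbb R^q)^L$, and a scalar $\xi$.

Its first $m$ pre-activations are the entries of $v$. The other $g$ are $\pm\psi$, where $\psi$ runs through $\mu(v)$, $\xi$, and the entries of

$$s(v),\qquad b^l-s(v),\qquad b-\mu(v)\mathbf 1,\qquad b+\mu(v)\mathbf 1 .$$

With $\mu=\mu(v)$, define the penalty

$$\pi_l=\big(\|v\|_1-\mu\big)+\big(q\|v\|_1-\|s(v)\|_1\big)+\|b^l-s(v)\|_1+\sum_{i=1}^{Lq}\big(|b_i-\mu|+|b_i+\mu|-2\mu\big).$$

We have

$$\sigma(\psi)-\sigma(-\psi)=(1+\alpha)\psi,\qquad\sigma(\psi)+\sigma(-\psi)=(1-\alpha)|\psi|,$$

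$$2\mu(\sigma(v))=(1+\alpha)\mu(v)+(1-\alpha)\|v\|_1 .\tag{4}$$

So $b$ and $\xi+\pi_l$ are linear functions of the layer's output $h$. Call them $B(h)$ and $\Xi_l(h)$.

Layer 1 reads $(v,b)$ from the first $m+Lq$ input coordinates and sets $\xi=0$. Layer $l+1$ reads, from its aggregated input $\bar h$,

$$v=2V(\bar h)-\frac{\mu(V(\bar h))}{m}\mathbf 1,\qquad b=B(\bar h),\qquad\xi=\Xi_l(\bar h).\tag{5}$$

The map $V(\bar h)\mapsto v$ is invertible and preserves $\mu$. Hence every weight matrix has rank at least $m$. Put $\Xi=\Xi_\ell$.

Every term of $\pi_l$ is non-negative. The first vanishes exactly when $v\ge0$. The second then vanishes exactly when all codewords in the support of $v$ coincide. Therefore $\pi_l=0$ if and only if, for some $a$,

$$v=\mu e_a,\qquad\mu\ge0,\qquad b^l=\mu s_a,\qquad\|b\|_\infty\le\mu .\tag{6}$$

**Part (i).** By induction $\xi\ge0$. Also $\mu(\sigma(v))\ge\mu(v)\ge-\pi_l$. Both claimed inequalities thus hold for the generators of $K_\ell$, and hence on $K_\ell$.

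**Part (ii).** Say that a node in layer $l$ has *type* $(a_l,\dots,a_\ell)$ if $\xi=\pi_l=0$, $\mu>0$, and $b^j=\mu s_{a_j}$ for $l\le j\le\ell$. By (6), such a node has $v=\mu e_{a_l}$.

Every type in layer 1 can be produced with $\mu=1$ by choosing the input. Given all types in layer $l$ with $\mu=1$, combine the outputs of the types $(a,a_{l+1},\dots,a_\ell)$, $a=1,\dots,m$, with weights $\frac12(\mathbb 1[a=a_{l+1}]+\frac1m)$. These weights sum to one. By (5) and (6), layer $l+1$ then produces the type $(a_{l+1},\dots,a_\ell)$ with $\mu=1$. Let $y^*$ be the sum of the outputs of the $m$ types in layer $\ell$.

**Part (iii), exact case.** Consider an $n$-node computation in standard form, with output $o$. Since columns sum to one, $\Xi(o)$ is the sum of the penalties of all nodes in all layers. Suppose $V(o)=\mathbf 1$ and $\Xi(o)=0$. Then (6) holds everywhere, every $\xi$ is zero, and all $m$ types occur in layer $\ell$.

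Let node $i$ in layer $l+1$ have type $(a_{l+1},\dots,a_\ell)$ and mass $\mu$. Write $c_j=(S_{l+1})_{ij}$, and let $v_j,b_j,\mu_j$ refer to node $j$ in layer $l$. Equation (5) gives

$$\sum_jc_j\mu_j=\mu,\qquad\sum_jc_jv_j=\frac\mu2\Big(e_{a_{l+1}}+\frac1m\mathbf 1\Big),\qquad\sum_jc_jb_j^{\,t}=\mu s_{a_t}\quad(l<t\le\ell).$$

The middle vector has full support. So for each $a$ there is a node $j$ with $c_j>0$, $\mu_j>0$ and $v_j=\mu_je_a$. Since $\|b_j\|_\infty\le\mu_j$ and the codewords have entries $\pm1$, the first and last equations force $b_j^{\,t}=\mu_js_{a_t}$ whenever $c_j>0$. That node therefore has type $(a,a_{l+1},\dots,a_\ell)$.

By downward induction, all $m^\ell$ types occur in layer 1. A node has at most one type there, so $n\ge m^\ell$.

**Part (iii), positive gap.** If no $\delta_0$ exists, then for some fixed $n<m^\ell$ there is a sequence of standard computations with $V(o)\to\mathbf 1$ and $\Xi(o)\to0$. Because $\sigma(z)\ge z$, equation (5) shows that the sum of $\mu(v)$ over nodes does not decrease from one layer to the next. In the last layer it is at most $\mu(V(o))$. Every node in layer 1 satisfies

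$$\|v\|_1\le\mu+\pi_1,\qquad\|b\|_\infty\le\mu+\pi_1 .$$

Summing over nodes shows that all first-layer variables $(v,b)$ stay bounded. The matrices $S_2,\dots,S_\ell$ are bounded as well. The output is continuous in these data, so a subsequence converges to an $n$-node computation (with $S_1=I$) that has $V(o)=\mathbf 1$ and $\Xi(o)=0$. This contradicts the exact case. ∎

### A.3 Proofs of the Main Results

#### A.3.1 Proof of Propositions 1 and 2 and Theorem 1

*Proof of Proposition 1.* All outputs lie in $K$, as noted in A.1. For the converse, let

$$n_0=(1+d+\dots+d^{L-1})+(d+1),$$

and let $Q\subseteq K$ be the set of values of $\Phi$ on graphs with at most $n_0$ nodes.

Each generator $\sigma(z)$ of $K$, with $z\in K_{L-1}W_L$, is the output of a circuit with at most $n_0$ nodes. Start with one node on level $L$ with pre-activation $z$. For $l\ge2$, Carathéodory's theorem writes any pre-activation in $K_{l-1}W_l$ as a non-negative combination of $d$ vectors $\sigma(z')W_l$ with $z'\in K_{l-2}W_{l-1}$. Give the node these $d$ children. All nodes on level 1 can share the $d+1$ inputs $e_1,\dots,e_d,-\mathbf 1$, which positively span $\mathbb R^d$.

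By Lemma 3 with $G$ empty, every generator lies in the closure of $Q$. The convex sets $\operatorname{cone}Q$ and $K$ thus have the same closure, and hence the same relative interior. So an interior target is a non-negative combination of at most $d$ points of $Q$. Scale the features of the corresponding graphs and take their disjoint union. This attains the target with at most $dn_0$ nodes. ∎

*Proof of Theorem 1.* An error-free prompted graph belongs to $B_G$, so $B_G\neq\emptyset$ is necessary. Conversely, let $G'\in B_G$ have $n$ nodes. Apply Lemma 1, and add $G'$ as a separate component of tokens. The prompted graph has $\Phi=\Phi(G')$. For mean pooling, also multiply the features of $G'$ by $(N+d+1+n)/n$. This proves (a).

For an interior target we may take $n\le dn_0$, which gives the count in (b). The last claim of (b) follows because interior targets are dense in $K$. ∎

*Proof of Proposition 2.* In both cases $S$ is fixed and the features are $\tilde X+c^\top x$, where $\tilde X$ and $c\ge0$ are fixed and $x$ is the prompt vector. Since $\Phi(S,\cdot)$ is Lipschitz, $\Phi(S,\tilde X+c^\top x)$ is within a constant distance of $\Phi(S,c^\top x)$.

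By homogeneity, the latter is a multiple of $xW_1D_1\cdots W_LD_L$, where each $D_l$ is diagonal with entries in $\{\alpha,1\}$. There are finitely many such matrix products, and all are singular. The outputs thus stay within a constant distance of a finite union of proper subspaces. Large multiples of a vector outside this union have arbitrarily large error. ∎

#### A.3.2 Proof of Theorem 2

Take $q=\lceil\log_2d\rceil$. A prompted graph gives an $(N+k)$-node computation. Since interior targets are dense in $K$, it suffices to find a target in $K$ whose distance from the relevant outputs is positive in (a) and (c), and strictly greater than $(1-\kappa)\|y\|$ in (b).

**(a)** Apply Lemma 6 with $\ell=L$. By (ii) and (iii), $y^*$ has positive distance from $\mathcal O$.

**(b)** Apply Lemma 6 with $\ell=L-1$, and put $\nu(h)=\mu(V(h))/m$. For $\lambda>0$, append the layer

$$hW_L=\big(\nu(h)+\Xi(h),\ \ \lambda\Xi(h),\ \ \lambda(V(h)-\nu(h)\mathbf 1),\ \ 0\big).$$

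Then $\sigma(y^*W_L)=e_1$, so $e_1\in K$.

Let $o$ be the output of a computation with fewer than $m^{L-1}$ nodes, and let $x=wS_LH^{L-1}\in\mathcal O$. By Lemma 6(i), the first two pre-activations are non-negative at every node. The next $m$ sum to zero. Equation (4) and the triangle inequality give

$$o_1=\nu(x)+\Xi(x),\qquad o_2=\lambda\Xi(x),\qquad\sum_{a=1}^mo_{a+2}\ge\frac{\lambda(1-\alpha)}2\|V(x)-\nu(x)\mathbf 1\|_1 .$$

If $\|o-e_1\|\le1-\kappa/2$, it follows that

$$\Xi(x)\le\frac1\lambda,\qquad\nu(x)\ge\frac\kappa2-\frac1\lambda,\qquad\|V(x)-\nu(x)\mathbf 1\|_1\le\frac{2\sqrt m}{\lambda(1-\alpha)}.$$

The set $\mathcal O$ is closed under positive scaling. For large $\lambda$, the point $x/\nu(x)\in\mathcal O$ then contradicts Lemma 6(iii). So all such outputs have distance at least $1-\kappa/2$ from $e_1$.

**(c)** Apply Lemma 6 with $m'$ in place of $m$ and $\ell=L-1$. Call its matrices $U_1,\dots,U_{L-1}$. Each has rank loss at most $g$. Write a vector of $\mathbb R^d$ as $(h,a,\zeta)$, with $h\in\mathbb R^{m'+g}$, $a\in\mathbb R^{(L-1)g}$ and $\zeta\in\mathbb R$. Reserve disjoint blocks $a^l$ of $a$, where the length of $a^l$ is the rank loss of $U_l$.

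Let the rows of $E_l$ be a basis of $R(U_l)^\perp$, and let the columns of $N_l$ be a basis of the left kernel of $U_l$. Define

$$W_1:(h,a,\zeta)\mapsto\Big(h,\ a,\ -\sum_ja_j\Big),\qquad W_{l+1}:(h,a^l)\mapsto(hU_l+a^lE_l,\ hN_l).$$

The matrix $W_{l+1}$ fixes all other coordinates, except that $W_2$ also replaces $\zeta$ by $\zeta+\sum_ja_j$, using the input values of $a$.

The matrix $W_1$ has rank $d-1$. If $hU_l+a^lE_l=0$, then $a^l=0$ and $hU_l=0$, and $hN_l=0$ then forces $h=0$. Hence all the other matrices are invertible.

While $a^l=0$, layer $l+1$ acts on $h$ exactly as layer $l$ of the model in Lemma 6. The block $a^l$ stays zero until it is used if it starts at zero. Since $\sigma$ is onto, $K_1$ contains every $(h,0,0)$. By induction over the layers, $K$ contains a vector $(y^*,a^*,0)$.

Now take a standard computation with fewer than $(m')^{L-1}$ nodes and output $(o_h,o_a,o_\zeta)$. In layer 1, the pre-activations in the coordinates $(a,\zeta)$ sum to zero. By (4) and $|\sigma(z)|\le|z|$, each row $(h,a,\zeta)$ of $H^1$ satisfies

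$$\zeta+\sum_ja_j\ge\frac{1-\alpha}2\|a\|_1 .$$

The later layers carry these non-negative quantities to the output and preserve their sum. So the $a$-part of $H^1$ has entrywise $\ell_1$ norm at most $2o_\zeta/(1-\alpha)$.

Setting that part to zero changes $o_h$ into a point of $\mathcal O$. Column-stochastic matrices do not increase the entrywise $\ell_1$ norm, so the output is Lipschitz in $H^1$ with a constant that depends only on the weights. Thus $\operatorname{dist}(o_h,\mathcal O)\le c\,o_\zeta$ for a constant $c$. Since $y^*$ has positive distance from $\mathcal O$, these outputs cannot approach $(y^*,a^*,0)$. ∎

#### A.3.3 Proof of Theorem 3

**(a)** We build a family with $\operatorname{out}(y)=y$, starting from the top. Let $s_l\le3r_l$ be the number of fixed vectors that Lemma 5 gives for $W_l$. Level $L$ has the $1+s_L$ pre-activations $z(y)$ and $\lambda_j(y)f_j$. By (2), their activations sum to $y$.

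Suppose level $l+1$ requires continuous pre-activations $z_i(y)\in R(W_{l+1})$, where $l\ge1$. Put $x_i=z_iW_{l+1}^+$, using the pseudoinverse, so that $x_iW_{l+1}=z_i$. Apply (2) for $W_l$ to each $x_i$. Level $l$ gets one node with pre-activation $z(x_i)$ for each $i$, and $s_l$ shared nodes with pre-activations $f_j$. The coefficients in (2) define $C_{l+1}$.

Finally, each node on level 1 with pre-activation $z_i$ gets its own input $z_iW_1^+$. Each of the $L+1$ levels has at most $1+\sum_ls_l\le1+3r$ nodes. Lemma 4 completes the proof.

**(b)** After a change of sign if necessary, there is a non-zero $\eta\in R(W_L)^\perp$ with at most one negative entry. Let $z\in R(W_L)$. If $\eta\ge0$, then $\langle\eta,\sigma(z)\rangle\ge\langle\eta,z\rangle=0$.

Otherwise, scale $\eta$ so that its negative entry is $\eta_j=-1$. Then $z_j=\sum_{i\ne j}\eta_iz_i$. Since $\sigma$ is convex and positively homogeneous, $\sigma(z_j)\le\sum_{i\ne j}\eta_i\sigma(z_i)$.

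In both cases $\langle\eta,o\rangle\ge0$ for all $o\in K$. Hence $\|o+\eta\|\ge\|\eta\|$, and we take $y=-\eta$. ∎

#### A.3.4 Proof of Theorem 4

Give level 0 the features $\pm e_j$. For $1\le l<L$, Lemma 5 and Steinitz's theorem provide at most $2d$ vectors of $\sigma(R(W_l))$ that positively span $\mathbb R^d$. Use them as the values of level $l$. They can be produced because the values of level $l-1$ positively span $\mathbb R^d$.

Give level $L$ the at most $2r_L+2$ pre-activations $z(y)$ and $\lambda_j(y)f_j$ from Lemma 5, and choose $C_L(y)$ continuously by Preliminary 1. This family has $\operatorname{out}(y)=y$ on $\mathbb B$, and only $C_L$ depends on $y$.

Fix $\varepsilon$ in Lemma 2 with error at most $1/4$. Make levels $0,\dots,L-1$ the tokens, and identify level $L$ with distinct nodes of $G_i$. Add edges with weights $tT_\varepsilon(y)$, and give the tokens their rows of $sZ_\varepsilon$. Only the inserting pattern depends on $y$.

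As $s,t\to\infty$, the pair $(S_\omega/t,X_\omega/s)$ converges uniformly to $(T_\varepsilon(y),Z_\varepsilon)$, padded with zeros. By (1), for large $s$ and $t$,

$$\big\|\Phi(P_\omega(G_i))/(st^L)-y\big\|\le\tfrac12\qquad\text{for all }i\text{ and all }y\in\mathbb B.$$

Choose $s,t$ so large that every required value of $\Phi$ has norm at most $st^L/2$. Preliminary 2 then gives a suitable $y$ for each graph. ∎

#### A.3.5 Proof of Theorem 5

**(a)** Partition the coordinates into at most $p$ non-empty blocks $I_i$ of size at most $\lceil\gamma d\rceil$. Each has fewer than $\rho$ elements. Almost surely:

- The projection of $R(W_L)$ to each block is onto.
- For $l<L$, the space $R(W_l)$ meets the left kernel of the independent matrix $W_{l+1}$ only in zero. So $W_{l+1}$ maps $R(W_l)$ bijectively onto $R(W_{l+1})$.

We also need each $R(W_l)$ to contain a strictly positive vector $u_l$, and $R(W_L)$ to contain, for each block, a vector that is zero on the block and positive elsewhere.

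Let $I$ be a block or the empty set. By rotation invariance, the vectors of $R(W_l)$ that vanish on $I$ form a uniformly random subspace of dimension $\rho-|I|$ in $\mathbb R^{d-|I|}$. We have

$$\rho-|I|-\frac{d-|I|-1}2\ge\gamma d-\frac{|I|-1}2\ge\frac{\gamma d}2 .$$

By Preliminary 3 and a union bound, all the required vectors exist with probability at least $1-(L+p)e^{-\gamma^2d/2}$. Assume from now on that they do.

*Level $L$.* Fix $t$ with $y+tu_L>0$ for all $y\in\mathbb B$. For each block, choose $v_i(y)\in R(W_L)$, affine in $y$, that equals $-(y+tu_L)/(1-\alpha)$ on $I_i$ and is positive elsewhere. To obtain it, apply a linear right inverse of the projection, then add a large fixed multiple of the vector that is zero on $I_i$ and positive elsewhere. Then

$$\sum_i\sigma(v_i(y))=\sum_iv_i(y)+y+tu_L.$$

Thus $y-\sum_i\sigma(v_i(y))$ lies in $R(W_L)$. By (3) it is the sum of two further activations, which depend continuously on $y$. So level $L$ needs at most $p+2$ nodes.

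*Lower levels.* Let $1\le l<L$. Each pre-activation $z_i(y)$ on level $l+1$ equals $x_i(y)W_{l+1}$ for a continuous $x_i(y)\in R(W_l)$. Apply (3) with $u=u_l$ and one constant $t$ that works for all $i$ and all $y\in\mathbb B$. Level $l$ gets a node with pre-activation $x_i(y)+tu_l$ for each $i$, and one shared node with pre-activation $-u_l$. It therefore has one more node than level $l+1$. Level 0 has one input for each node on level 1.

Every level has at most $L+p+1$ nodes, $\operatorname{out}(y)=y$, and no $C_l$ depends on $y$. Lemma 4 gives the claim.

**(b)** The space $R(W_L)^\perp$ is uniformly random, with dimension at least $(\frac12+\gamma)d$. By Preliminary 3, it contains a strictly positive vector with probability at least $1-e^{-\gamma^2d/2}$. In that case $W_L$ is not balanced, and Theorem 3(b) applies. ∎
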